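\documentclass{article}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Minimax properties of plug-in and block-maxima-based probability density estimators of the maximum of a stationary diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary scalar diffusion with unknown coefficients is recorded for a time $n$, and the probability density of its maximum over the next $m$ time units is estimated in $L^1$. We construct a plug-in estimator without tuning parameters. For the density given the present state, its risk is at most an absolute constant times $(m/n)^{1/4}$, with no condition on smoothness, tails or speed of mixing. This order cannot be improved. More generally, the minimax risks for the conditional and the stationary density are determined up to absolute constants for all $m\le n$ and all relaxation times, and the same fitted process attains them. If the relaxation time is at most $m$, both have the parametric order $(m/n)^{1/2}$. In contrast, every estimator based on block maxima has a worst-case risk bounded away from zero, whatever the block length. For data sampled with step $\Delta$, known volatility and a smooth marginal density, a kernel plug-in estimator has risk $O\{(m/n)^{1/2}+(\Delta m/n)^{2/5}\}$.
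\end{abstract}

\section{Extreme value approximation of the density of the maximum}
Let $X$ solve $\dd X_t=b(X_t)\dd t+\sigma(X_t)\dd W_t$ on an open interval $I$, where $b$ and $\sigma$ are unknown. We require only the usual conditions for a stationary solution.
\begin{assumption}
The functions $b$ and $\sigma>0$ are Borel, and $(1+|b|)/\sigma^2$ is locally integrable. The scale function maps $I$ onto $\R$, the speed measure is finite, and $X$ is stationary.
\end{assumption}
Write $F$ and $f$ for the marginal distribution and density. The scale function $S$ is normalized so that $S'=2/(\sigma^2f)$ and $S=0$ at the median of $F$. The relaxation time is the smallest $\tau\in(0,\infty]$ such that
$${\rm Var}_F(v)\le\tau\int\tfrac12\sigma^2(v')^2\dd F\quad\text{for all locally absolutely continuous }v.$$
Let $\mathcal D(\tau)$ be the class of diffusions that satisfy Assumption 1 and have relaxation time at most $\tau$. Thus $\mathcal D(\infty)$ imposes nothing beyond Assumption 1.

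Put $M_m:=\max_{0\le t\le m}X_t$. Its density is denoted by $f_{(m)}$, and its density given $X_0=x$ by $f_{(m)}(\cdot\,|x)$. From the record $(X_t)_{0\le t\le n}$ we estimate two objects. The first is $f_{(m)}$, which determines return levels. The second is $f_{(m)}(\cdot\,|X_n)$, the density of $\max_{n\le t\le n+m}X_t$ given the record. The loss is the $L^1$ distance $\|\cdot\|_1$. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

For independent observations, Moriyama \cite{M} compared three estimators of $f_{(m)}=mfF^{m-1}$ with $m$ depending on $n$: a fitted generalized extreme value density, a plug-in kernel estimator and a kernel estimator based on block maxima. That study raises the two questions treated here. How accurate can an estimator be if it does not rely on an extreme value limit? Does the whole record give a faster rate than its block maxima? Beirlant and Devroye \cite{BD} showed that universal $L^1$ consistency fails for $m=n$, and Novak \cite{N} obtained impossibility results for the distribution function.

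Block maxima are used in practice largely because data are dependent, so that $mfF^{m-1}$ is the wrong density. For diffusions, Berman \cite{B} and Davis \cite{D} showed that the scale function takes over the role of $F$ (see also Borkovec and Kl\"uppelberg \cite{BK}). We need their approximation at the level of densities. Let $G:=\exp(-1/S)$ where $S>0$, and $G:=0$ elsewhere.
\begin{proposition}
Let $X$ and $m$ vary under Assumption 1 so that $S(X_0)/m\to0$ in probability. This holds if $X$ is fixed and $m\to\infty$, or if $X\in\mathcal D(\tau)$ and $\tau/m\to0$. Then
$$\E\|f_{(m)}(\cdot\,|X_0)-mG'G^{m-1}\|_1\to0.$$
\end{proposition}
A parametric fit therefore needs a horizon much longer than the memory of the process, and it needs $G$ to lie in a domain of attraction. Assumption 1 guarantees neither, and our estimator uses neither.

The closest statistical results concern the marginal density. Local time estimates $f$ at the rate $n^{-1/2}$; see Kutoyants \cite{K}, van der Vaart and van Zanten \cite{VZ}, and Aeckerle-Willems and Strauch \cite{AS}. Those results treat a fixed diffusion or impose conditions on the drift. They do not control $f_{(m)}$, which depends nonlinearly on $1/f$ at levels that move into the tail with $m$, while the estimate of $f$ vanishes beyond the observed range. For finite Markov chains, Han, Jana and Wu \cite{HJW} showed that one-step prediction is possible without a spectral gap, with a risk that grows with the number of states. We follow them in evaluating the loss at the last observed state.

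Section 2 gives the minimax rates and the plug-in estimators. Section 3 gives lower bounds for block maxima, and Section 4 compares the two approaches. All proofs are collected in the Appendices.

\section{Nonparametric plug-in estimation of the density of the maximum}
Let $\widehat f$ be the occupation density of the record and $L_n$ its continuous semimartingale local time. For Borel sets $A$,
$$\int_A\widehat f=\frac1n\int_0^n1_A(X_t)\dd t,\qquad\int_AL_n=\int_0^n1_A(X_t)\dd\langle X\rangle_t.$$
Both are functions of the record alone. The \emph{fitted diffusion} has speed density $\widehat f$ and scale density $\widehat S':=2n/L_n$, and is killed if it reaches a zero of $L_n$. Let $\widehat f_{(m)}(\cdot\,|x)$ be the density of its maximum over $[0,m]$ when it starts from $x$, with killed paths discarded. Set
$$\widehat f_{(m)}:=\int\widehat f_{(m)}(\cdot\,|x)\widehat f(x)\dd x.$$
There is no bandwidth, threshold or block length, and one fitted diffusion serves all horizons. For $0<m\le n$ and $0<\tau\le\infty$, put
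$$t_*:=(m+\tau)\wedge n.$$
\begin{theorem}
For every $X\in\mathcal D(\tau)$,
$$\E\|\widehat f_{(m)}(\cdot\,|X_n)-f_{(m)}(\cdot\,|X_n)\|_1\lesssim\frac{(mt_*)^{1/4}}{n^{1/2}},\qquad
\E\|\widehat f_{(m)}-f_{(m)}\|_1\lesssim\Big(\frac{t_*}{n}\Big)^{1/2}.$$
For each fixed $X\in\mathcal D(\infty)$, the second risk also tends to zero whenever $n\to\infty$ and $m/n\to0$.
\end{theorem}
Neither bound can be improved for any value of $(m,n,\tau)$.
\begin{theorem}
With the infimum over all estimators $p$ based on the record,
$$\inf_p\sup_{\mathcal D(\tau)}\E\|p-f_{(m)}(\cdot\,|X_n)\|_1\asymp\frac{(mt_*)^{1/4}}{n^{1/2}},\qquad
\inf_p\sup_{\mathcal D(\tau)}\E\|p-f_{(m)}\|_1\asymp\Big(\frac{t_*}{n}\Big)^{1/2}.$$
\end{theorem}
\begin{cor}
Over all diffusions satisfying Assumption 1, the minimax risk for $f_{(m)}(\cdot\,|X_n)$ is of order $1\wedge(m/n)^{1/4}$. Uniformly consistent forecasting is therefore possible if and only if $m/n\to0$. For $\tau\le m\le n$, the minimax risks over $\mathcal D(\tau)$ for both densities are of order $(m/n)^{1/2}$.
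\end{cor}
The corollary is read off from Theorem 2. The case $m>n$ follows from $m=n$, since shortening the record cannot help.

The exponent $1/4$ can be seen in a process that behaves like Brownian motion. Its record spreads over $(n/m)^{1/2}$ regions of the size explored in time $m$. Each region receives about $(n/m)^{1/2}$ stretches of length $m$, and the error is the inverse square root of that number. Theorem 1 says that no stationary diffusion is worse.

We next use only the sample $X_0,X_\Delta,\dots,X_{n-\Delta}$, where $n/\Delta\in\mathbb N$. The target is still the density of $M_m$. As in \cite{M}, we assume two derivatives of $f$.
\begin{assumption}
$I=\R$, $\sigma\equiv1$ and $X\in\mathcal D(B)$. The density $f$ is twice continuously differentiable, and $|f'|\vee|f''|\le Bf$.
\end{assumption}
Call this class $\mathcal S(B)$. If $\sigma$ is known but not constant, the assumption is applied after the change of variable $\int\dd x/\sigma(x)$, which preserves $L^1$ distances. Heavy, Weibull-type and bounded tails all arise in this way.

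Let $K$ be a symmetric $C^1$ density supported on $[-1,1]$, and put
$$\widetilde f(x):=\frac{\Delta}{nh}\sum_{i=0}^{n/\Delta-1}K\Big(\frac{x-X_{i\Delta}}h\Big),\qquad h:=\Big(\frac{\Delta m}{n}\Big)^{1/5}.$$
Define $\widetilde f_{(m)}$ like $\widehat f_{(m)}$, with speed density $\widetilde f$ and scale density $2/\widetilde f$.
\begin{theorem}
Under Assumption 2, for $\Delta\le1\le m\le n$,
$$\E\|\widetilde f_{(m)}-f_{(m)}\|_1\le C\Big\{\Big(\frac mn\Big)^{1/2}+\Big(\frac{\Delta m}n\Big)^{2/5}\Big\},$$
where $C$ depends only on $B$ and $K$.
\end{theorem}

\section{Block-maxima-based estimation of the density of the maximum}
Take a block length $k>0$ with $n/k\in\mathbb N$, and let $Y_j:=\max_{(j-1)k\le t\le jk}X_t$. In this section $\check f$ ranges over all estimators that are functions of $Y_1,\dots,Y_{n/k}$. These include generalized extreme value fits and kernel estimators, with any correction for $k\ne m$.
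\begin{theorem}
Let $m\le n$.

{\rm (i)} For every $k$ and every $\tau>0$,
$$\inf_{\check f}\sup_{\mathcal D(\tau)}\E\|\check f-f_{(m)}\|_1\gtrsim1.$$

{\rm (ii)} There is an absolute constant $B_0$ with the following property. If $B\ge B_0$ and $m\to\infty$ with $n/m$ and $k/m$ fixed, then
$$\liminf\ \inf_{\check f}\sup_{\mathcal S(B)}\E\|\check f-f_{(m)}\|_1\gtrsim\Big(\frac mn\Big)^{2/5}.$$
\end{theorem}
The constants do not depend on $k$, so shorter blocks do not remove the loss. A block maximum reports only where an excursion turned back. The record also shows how the excursion moved through every lower level.

\section{Comparative study}
Table 1 evaluates the results at the three horizons used in \cite{M}. The rows for the continuous record are exact minimax orders. The rows for sampled data are upper bounds.

\begin{table}[h]
\centering
\caption{Exponents of $n$ in the worst-case $L^1$ risk}
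\medskip
\begin{tabular}{|l|c|c||c|c|c|}
\hline
Data & Class & Target & $m=n^{1/4}$ & $m=n^{1/2}$ & $m=n^{3/4}$\\ \hline
record & $\mathcal D(\infty)$ & $f_{(m)}(\cdot\,|X_n)$ & $-3/16$ & $-1/8$ & $-1/16$\\
record & $\mathcal D(1)$ & both & $-3/8$ & $-1/4$ & $-1/8$\\
block maxima & $\mathcal D(1)$ & $f_{(m)}$ & $0$ & $0$ & $0$\\ \hline
sample, $\Delta\le(m/n)^{1/4}$ & $\mathcal S(B)$ & $f_{(m)}$ & $-3/8$ & $-1/4$ & $-1/8$\\
sample, $\Delta=1$ & $\mathcal S(B)$ & $f_{(m)}$ & $-3/10$ & $-1/5$ & $-1/10$\\ \hline
\end{tabular}
\end{table}

For $\Delta=1$, Theorem 3 gives $(m/n)^{2/5}$, the relative error obtained in \cite{M} for the plug-in estimator with independent data. This is also the usual kernel rate for $n/m$ independent draws from a smooth target. For diffusions the two approaches separate. On $\mathcal D(1)$ the plug-in estimator has the parametric order, while no estimator based on block maxima is uniformly consistent. On $\mathcal S(B)$, for long horizons and $\Delta\le(m/n)^{1/4}$, the kernel plug-in estimator improves on every such estimator by a factor of order at least $(n/m)^{1/10}$.

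Two points remain open for the smooth class. We have not shown that the term $(\Delta m/n)^{2/5}$ is necessary. Also, Theorem 4(ii) lets $m\to\infty$ before $n/m\to\infty$, so it does not cover a prescribed polynomial horizon. Theorems 1, 2 and 4(i) have no such restriction.

\section*{Appendices}
\subsection*{A. Stability of the density of the maximum}
The change of variable $S$ preserves $L^1$ distances and commutes with the construction of the fitted diffusion. In Appendices A and B we therefore take $I=\R$ and $S(z)=z$. We use the standard theory of scale, speed and local time \cite{IM,RY}. Hitting times are written $T_y$, and $\|\cdot\|_{F,p}$ is the norm of $L^p(F)$.

Each of the functions $(\pm z)_+\wedge t$ vanishes on a set of $F$-mass $1/2$. Inserting them in the definition of $\tau$ gives
\begin{equation}\label{tail}
F(|z|>t)\le4\tau/t.
\end{equation}

For a weight $w$, consider the diffusion with scale $\dd z/w$ and speed $w\,\dd F$. Let $P^w_x$ be its law and $p^w(\cdot\,|x)$ the density of $M_m$. A continuous weight may have zeros, at which the process is killed. Multiplying $w$ by a constant changes nothing, and $p^1(\cdot\,|x)=f_{(m)}(\cdot\,|x)$.

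\paragraph{A Riccati equation.}
Let $w:\R\to[1/2,2]$ be measurable. Let $\lambda\in\Sigma:=\{\lambda\neq0:|\arg\lambda|\le2\pi/3\}$ and $r:=|\lambda|$. For absolutely continuous functions on $(-\infty,y]$, put
$$\|v\|^2:=\int_{-\infty}^y(|v'|^2\dd z+r|v|^2\dd F),\qquad a(u,v):=\int_{-\infty}^yw\,(u'v'\dd z+\lambda uv\,\dd F).$$
Then $|a(u,v)|\le2\|u\|\|v\|$ and $|a(v,\bar v)|\ge\|v\|^2/4$. By the Lax--Milgram theorem there are a unique function $u^y$ of finite norm and a number $c(y)$, both analytic in $\lambda$, such that
\begin{equation}\label{weak}
u^y(y)=1,\qquad a(u^y,v)=c(y)v(y)\quad\text{whenever }\|v\|<\infty.
\end{equation}
Define $q(y)=q_r(y):=\min\{\|v\|^2:v(y)=1\}$. This is $c(y)$ for $w=1$ and $\lambda=r$. It is positive and increases with $r$. Taking first $v=\overline{u^y}$ and then the minimizer in \eqref{weak}, we obtain
\begin{equation}\label{comp}
q/4\le|c|\le16q,\qquad\arg c\text{ lies between }0\text{ and }\arg\lambda.
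\end{equation}
The function $u^y$ solves $\dd(wu')=\lambda wu\,\dd F$, with $wu'=c(y)$ at $y$. By uniqueness, its restriction to $(-\infty,z]$ is $u^y(z)u^z$. Hence $w(u^y)'=cu^y$. Writing $H:=c/w$, we have
\begin{equation}\label{ric}
u^y(z)=\exp\Big(-\int_z^yH\Big),\qquad\dd c=\lambda w\,\dd F-\frac{c^2}{w}\dd z,\qquad\dd q=r\,\dd F-q^2\dd z.
\end{equation}
Constant and piecewise linear test functions give $q(y)\le rF(y)$, and $q(t)\le2/t+r\{1-F(t/2)\}$ for $t>0$. So $q(\pm\infty)=0$. Integrating the last equation in \eqref{ric} and using \eqref{tail}, we find
\begin{equation}\label{q2}
\int q^2\dd z=r,\qquad\int_{|z|>t}q^2\dd z\lesssim\frac{1+r\tau}{t}.
\end{equation}

\paragraph{Decay in the sector.}
Define the measure $\Lambda(\dd z):=q\,\dd z+(r/q)\,\dd F$, and write $\Lambda(z,y)$ for the mass of $[z,y]$. For fixed $r$, let $U(z,y)$ be the supremum of $|u^y(z)|$ over all the weights $w$ above and all $\lambda\in\Sigma$ with $|\lambda|=r$. By \eqref{ric}, $U(z,y)\le U(z,t)U(t,y)$ for $z\le t\le y$.
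\begin{lemma}
There is an absolute $\kappa>0$ such that, for $4/3\le p\le4$ and $z\le y$,
$$U(z,y)\lesssim\{q(y)/q(z)\}^{1/p}e^{-2\kappa\Lambda(z,y)}.$$
Moreover, $\beta(x):=\int_x^\infty\{q(y)/q(x)\}^{1/4}e^{-\kappa\Lambda(x,y)}q(y)\dd y$ satisfies $\|\beta\|_{F,4}\lesssim1$.
\end{lemma}
{\it Proof.} The algebra is the one behind the analyticity of Markov semigroups on $L^p$ (Liskevich and Perelmuter \cite{LP}). By conjugation we may assume $\arg\lambda\ge0$. Put $\Re_*\zeta:=\Re(e^{-i\pi/4}\zeta)$. Then $\Re_*\lambda\asymp r$, and $\Re_*c\asymp q$ by \eqref{comp}. For $V:=|u^y|^p\,\Re_*c$, equation \eqref{ric} gives
$$\dd V=|u^y|^p\Big[w\,\Re_*\lambda\,\dd F+\Re_*\Big\{\frac p2|c|^2+\Big(\frac p2-1\Big)c^2\Big\}\frac{\dd z}w\Big].$$
Since $|p/2-1|\le p/4$, the term $\Re_*\{\cdots\}$ is at least $\frac p2(2^{-1/2}-\frac12)|c|^2$. Thus
$$\dd V\gtrsim|u^y|^p(r\,\dd F+q^2\dd z)\asymp V\dd\Lambda.$$
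Integrating $\dd\log V$ over $[z,y]$ proves the first claim.

For the second, note that $\int_x^\infty e^{-\kappa\Lambda(x,y)}q(y)\dd y\le1/\kappa$ and $\dd F/q\le\dd\Lambda/r$. H\"older's inequality and \eqref{q2} give
$$\int\beta^4\dd F\lesssim\frac1r\int q(y)^2\int_{-\infty}^ye^{-\kappa\Lambda(x,y)}\Lambda(\dd x)\,\dd y\lesssim1.$$
\qed

Let $q_*(z,y)$ be the minimum of $q$ on $[z,y]$, so that $y-z\le\Lambda(z,y)/q_*(z,y)$. Split $[z,y]$ at a minimum point. Apply Lemma 1 with $p=4$ on the right part, and with $p=2$ or $p=4/3$ on the left part. This gives, respectively,
\begin{align}
U(z,y)^2q(z)&\lesssim q_*(z,y)^{1/2}q(y)^{1/2}e^{-4\kappa\Lambda(z,y)},\label{Ua}\\
U(z,y)&\lesssim\{q_*(z,y)/q(z)\}^{1/2}\{q(y)/q(z)\}^{1/4}e^{-2\kappa\Lambda(z,y)}.\label{Ub}
\end{align}
The factors $q_*^{1/2}$ will compensate for the square-root growth of the error in local time.

\paragraph{Laplace inversion.}
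For $\lambda>0$ and $x<y$, the classical hitting time formula is $u^y(x)=\E^w_xe^{-\lambda T_y}$. Hence $u^y(x)/\lambda$ is the Laplace transform of $m\mapsto P_x^w(M_m\ge y)$. By Lemma 1 it is $O(r^{-3/4})$ as $r\to\infty$ in $\Sigma$. The inversion contour can therefore be moved to $\Gamma$, which consists of the rays $\arg\lambda=\pm3\pi/5$, $r\ge1/m$, joined by the arc $r=1/m$ through $1/m$. By \eqref{ric} and Fubini's theorem,
\begin{equation}\label{inv}
p^w(y|x)=\frac1{2\pi i}\int_\Gamma e^{\lambda m}u^y(x)H(y)\frac{\dd\lambda}\lambda\quad(y>x),\qquad\int_\Gamma|e^{\lambda m}|\frac{|\dd\lambda|}{|\lambda|}\lesssim1.
\end{equation}

Let $q_r^-$ be defined like $q_r$, but on $[y,\infty)$. Put
$$R:=1/q_{1/m}+1/q^-_{1/m},\qquad g:=q_{1/n}+q^-_{1/n}.$$
\begin{lemma}
For each $x$, let $w_x\ge0$ be a random continuous function, depending measurably on $x$. Put $\zeta_x:=\inf\{|z-x|:|w_x(z)-1|>1/2\}$. Suppose that
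$$\E(1\wedge|w_x(z)-1|)\le\epsilon(x)+A(x)|z-x|^{1/2}\quad\text{for all }z.$$
Then
$$\int\E\|p^{w_x}(\cdot\,|x)-p^1(\cdot\,|x)\|_1F(\dd x)\lesssim\|\epsilon+A\sqrt R\|_{F,4/3}+\int\E\Big(1\wedge\frac{R(x)}{\zeta_x}\Big)F(\dd x).$$
\end{lemma}
{\it Proof.} Fix $x$ and truncate $w_x$ to $w:=(w_x\vee\frac12)\wedge\frac32$. The two diffusions agree until they leave $(x-\zeta_x,x+\zeta_x)$. For $\lambda=1/m$, the function $w(u^{x+t})'$ is increasing, so $1\ge u^{x+t}(x)c(x)t/2$. Hence
$$P_x^w(T_{x+t}\le m)\le e\,u^{x+t}(x)\lesssim R(x)/t.$$
The same holds for $T_{x-t}$. Truncation thus accounts for the last term of the lemma.

It remains to compare $w$ with $1$. Put $\delta:=|\log w|$, which is at most $2(1\wedge|w_x-1|)$. Interpolate by the weights $w^s$, $0\le s\le1$, and fix $\lambda\in\Gamma$. By \eqref{weak},
$$c_s(v)-c_{s'}(v)=(a_s-a_{s'})(u^v_s,u^v_{s'}).$$
Also $|(u_s^v)'(z)|\lesssim q(z)U(z,v)$. So $s\mapsto H_s(v)$ is Lipschitz, with constant at most a multiple of
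$$\Theta(v):=\delta(v)q(v)+\int_{-\infty}^v\delta(z)U(z,v)^2q(z)\Lambda(\dd z).$$
Write $\epsilon$ and $A$ for $\epsilon(x)$ and $A(x)$. For $x\le v\le y$ and $z\le v$ we have
$$|z-x|^{1/2}\le(v-x)^{1/2}+\{\Lambda(z,v)/q_*(z,v)\}^{1/2}.$$
The quantities $q$, $U$ and $\Lambda$ are deterministic. Therefore \eqref{Ua} yields
\begin{align*}
\E\Theta(v)&\lesssim q(v)\{\epsilon+A(v-x)^{1/2}+Aq(v)^{-1/2}\}\\
&\lesssim q(v)\{\epsilon+Aq(x)^{-1/2}\}\{1+\Lambda(x,y)\}^{1/2}\{q(x)/q_*(x,y)\}^{1/2}.
\end{align*}
By \eqref{ric}, the change of $u^y_s(x)H_s(y)$ between $s=0$ and $s=1$ is at most a multiple of
$$U(x,y)\Big\{\Theta(y)+q(y)\int_x^y\Theta(v)\dd v\Big\}.$$
Use $\int_x^yq\le\Lambda(x,y)$ and \eqref{Ub}. The factors involving $q_*$ cancel, and the expectation of this expression is at most a multiple of
$$\{\epsilon+Aq(x)^{-1/2}\}\{q(y)/q(x)\}^{1/4}e^{-\kappa\Lambda(x,y)}q(y).$$
Since $r\ge1/m$ on $\Gamma$, we have $1/q(x)\le R(x)$. The integral over $y$ is thus at most $\{\epsilon+A\sqrt{R(x)}\}\beta(x)$. Integrate over $x$ using H\"older's inequality and Lemma 1, and then over $\Gamma$ using \eqref{inv}. \qed

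\begin{lemma}
$\int R^{2/3}\dd F\lesssim\{m(m+\tau)\}^{1/3}$ and $\|\sqrt{gR}\|_{F,4/3}\lesssim(mt_*)^{1/4}n^{-1/2}$.
\end{lemma}
{\it Proof.} By symmetry it suffices to treat $1/q$ in place of $R$, where $r=1/m$. Multiplying the last equation in \eqref{ric} by $q^{-2/3}$ gives $r\int q^{-2/3}\dd F=\int q^{4/3}\dd z$. Put $t=m+\tau$. Apply H\"older's inequality and \eqref{q2} on $\{|z|\le t\}$ and on the sets $\{2^jt<|z|\le2^{j+1}t\}$:
$$\int q^{4/3}\dd z\lesssim\sum_{j\ge0}(2^{-j}r)^{2/3}(2^jt)^{1/3}\lesssim r^{2/3}t^{1/3}.$$
This is the first claim. Since $g\le1/n$, it gives the second when $t_*=m+\tau$.

For the other case, \eqref{ric} and its mirror image give $g'=(q^-_{1/n})^2-q_{1/n}^2$. Thus $|g'|\le g^2$, and $\int g^2\dd z\le4/n$ by \eqref{q2}. Integration by parts and H\"older's inequality give
\begin{align*}
r\int(g/q)^{2/3}\dd F&=\int g^{2/3}\{(3q^{1/3})'+q^{4/3}\}\dd z\le\int(2g^{5/3}q^{1/3}+g^{2/3}q^{4/3})\dd z\\
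&\lesssim n^{-5/6}r^{1/6}+n^{-1/3}r^{2/3}.
\end{align*}
Hence $\int(g/q)^{2/3}\dd F\lesssim(m/n)^{1/3}$, which is the second claim when $t_*=n$. \qed

\subsection*{B. Proofs of Proposition 1 and Theorem 1}
{\it Proof of Proposition 1.} The sufficiency of $\tau/m\to0$ follows from \eqref{tail}. Replacing $X_t$ by $X_{mt}/m$, we may assume that $m=1$ and that $F$ tends weakly to the point mass at $0$. For $w=1$, put
$$d(\lambda):=\iint\Big|u^y(x)c(y)1_{\{y>x\}}-\frac{\lambda}{(1+\lambda y)^2}1_{\{y>0\}}\Big|\dd y\,F(\dd x).$$
By Lemma 1, $d\lesssim1$ on $\Sigma$.

Let $\lambda=r>0$. We have $0\le q\le r$ and $q(y)=rF(y)-\int_{-\infty}^yq^2$. In particular $\int_{-\infty}^{-1}q^2\to0$. Gronwall's inequality then shows that $q(y)\to r(1+ry)^{-1}1_{\{y>0\}}$ for $y\neq0$. Both terms in $d(r)$ are probability densities in $y$, and $x\to0$ in $F$-probability. Scheff\'e's lemma gives $d(r)\to0$.

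Integrating the difference against any sequence of functions bounded by one produces bounded analytic functions of $\lambda$. By Vitali's theorem, $d(\lambda)\to0$ throughout the interior of $\Sigma$. Now apply \eqref{inv} and dominated convergence. The inverse Laplace transform of $(1+\lambda y)^{-2}$ at time $1$ is $y^{-2}e^{-1/y}$, as required. \qed

Let $\ell_t(z)$ be the jointly continuous local time with respect to $F$, which is half the semimartingale local time. The fitted diffusion corresponds to the weight $w=\ell_n/n$.
\begin{lemma}
For any initial distribution, any $x$ and any $t>0$,
$$\E\Big[1\wedge\sup_{|z-x|\le t}\Big|\frac{\ell_n(z)}{\ell_n(x)}-1\Big|\,;\ T_x\le n/2\Big]\lesssim\sqrt{t\,g(x)}.$$
\end{lemma}
{\it Proof.} Write $g=g(x)$ and assume $tg<1$. Let $\iota_a$ be the inverse local time at $x$. The resolvent density at rate $1/n$ equals $1/g$ at $(x,x)$, so $\E_xe^{-\iota_a/n}=e^{-ag}$. The strong Markov property and Markov's inequality give
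\begin{equation}\label{small}
P(T_x\le n/2,\ \ell_n(x)<a)\le P_x(\iota_a\ge n/2)\le3ag.
\end{equation}
Let $D(a)$ be the supremum of $|\ell_s(z)-\ell_s(x)|$ over $|z-x|\le t$ and all $s$ with $\ell_s(x)\le a$. We claim that
\begin{equation}\label{D4}
\{\E D(a)^4\}^{1/4}\lesssim\sqrt{at}\qquad(a\ge t).
\end{equation}

First start from $x$. Local times increase in time, so $D(a)\le\sup_{\alpha\le a}\sup_{|z-x|\le t}|\ell_{\iota_\alpha}(z)-\alpha|$. For each $z$, the process $\ell_{\iota_\alpha}(z)-\alpha$ is a martingale in $\alpha$. By the second Ray--Knight theorem, $2\ell_{\iota_a}(x\pm\cdot)$ are squared Bessel processes of dimension $0$ started from $2a$, and hence are martingales in space. In particular, $\ell_{\iota_a}(x\pm t)$ is a sum of a Poisson$(a/t)$ number of exponential variables of mean $t$. Its fourth central moment is $12a^2t^2+24at^3$. Doob's inequality, applied in $\alpha$ and then in $z$, proves \eqref{D4}.

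For any other starting point we add $\sup_{|z-x|\le t}\ell_{T_x}(z)$. By the first Ray--Knight theorem, $2\ell_{T_x}(x\pm\cdot)$ is dominated by a squared Bessel process of dimension $2$ started from $0$. The added term therefore has $L^4$ norm $O(t)$, and \eqref{D4} still holds.

Finally, split according to whether $\ell_n(x)<t$ or $2^jt\le\ell_n(x)<2^{j+1}t$ with $j\ge0$. By \eqref{small}, \eqref{D4} and H\"older's inequality, the expectation in the lemma is at most a multiple of
$$tg+\sum_{j\ge0}2^{-j/2}(1\wedge2^jtg)^{3/4}\lesssim\sqrt{tg}.$$
\qed

\noindent{\it Proof of Theorem 1.} Set $w_x:=\ell_n/\ell_n(x)$ on $\{T_x\le n/2\}$, and $w_x:=1$ otherwise. By Lemma 4, the hypothesis of Lemma 2 holds with $\epsilon=0$ and $A\asymp\sqrt g$, and $P(\zeta_x<t)\lesssim\sqrt{tg(x)}$. We also have the identity
\begin{equation}\label{zeta}
\E(1\wedge R/\zeta_x)=\int_R^\infty P(\zeta_x<t)\,Rt^{-2}\dd t,
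\end{equation}
whose right side is here $O(\sqrt{gR})$. Lemmas 2 and 3 give
\begin{equation}\label{main}
\int\E\|p^{w_x}(\cdot\,|x)-f_{(m)}(\cdot\,|x)\|_1F(\dd x)\lesssim(mt_*)^{1/4}n^{-1/2}.
\end{equation}
This is valid for any initial distribution of the record, even one that depends on $x$.

A stationary scalar diffusion is reversible, and reversing the record does not change $\ell_n$. Given $X_n=x$, the reversed record has law $P_x$, under which $T_x=0$. So \eqref{main} is the first assertion.

For the second assertion, use \eqref{main} with the stationary record. It gives
$$\E\|\widehat f_{(m)}-f_{(m)}\|_1\lesssim(mt_*)^{1/4}n^{-1/2}+\E\|\widehat f-f\|_1+\int P(T_x>n/2)F(\dd x).$$
By Tanaka's formula, $\ell_n(y)-\ell_n(z)$ is the sum of a term bounded by $|y-z|$ and a martingale of variance $2n|y-z|$. Since $\E\ell_n(z)=n$, we get $\E|\ell_n(y)-\ell_n(z)|\lesssim n\wedge\sqrt{n|y-z|}$. Averaging over $z$ and using $\int\ell_n\dd F=n$, we obtain
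\begin{equation}\label{eta}
\E|\ell_n(y)/n-1|\lesssim(1\wedge\sqrt{|y|/n})+\eta_n,\qquad\eta_n:=\int(1\wedge\sqrt{|z|/n})F(\dd z).
\end{equation}
The same bound holds for $P(T_y>n/2)$, because $\ell_{n/2}(y)=0$ on that event. The two extra terms are therefore $O(\eta_n)$. By \eqref{tail}, $\eta_n\lesssim1\wedge\sqrt{\tau/n}$, which proves the second assertion. For fixed $F$, dominated convergence gives $\eta_n\to0$, which proves the last one. \qed

\subsection*{C. Proof of Theorem 3}
Constants in this appendix depend on $B$ and $K$. We write $\xi$ for the original coordinate, and $x,z$ for points in natural scale.

Let $\xi_0$ be the median. If $f(\xi_0)\le e^{-B}/4$, then $1-F(\xi_0+1)\ge1/4$ and $S(\xi_0+1)\ge2e^{-B}/f(\xi_0)$. So \eqref{tail} gives $f(\xi_0)\gtrsim1$ in every case. Since $|S''|\le BS'$, it follows that $S'=2/f\lesssim1+|S|$. In particular, $1+|S|$ changes by a bounded factor over a unit distance.

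Put $K_h:=K(\cdot/h)/h$, and decompose the weight as
$$w:=\widetilde f/f=\bar w+\varepsilon,\qquad\bar w:=(K_h*\widehat f)/f.$$
By Taylor's formula, $|\bar w(\xi)-1|\lesssim h^2+\sup_{|\xi'-\xi|\le1}|\ell_n(S(\xi'))/n-1|$. Lemma 4 at $x=0$, the bound $g\le1/n$ and \eqref{eta} then give
$$\E\Big(1\wedge\sup_{|S|\le t}|\bar w-1|\Big)\lesssim h^2+\sqrt{t/n}\qquad(t\ge1).$$

For $\varepsilon$ we use Theorem 2.2 of Altmeyer and Chorowski \cite{AC}, with $s=0$. It states that a stationary Feller process whose generator is normal on $L^2(F)$ satisfies
$$\E\Big|\Delta\sum_{i=0}^{n/\Delta-1}\phi(X_{i\Delta})-\int_0^n\phi(X_t)\dd t\Big|^2\le Cn\Delta\int\phi^2\dd F$$
with an absolute $C$. It applies here because the drift is bounded and Lipschitz and the generator is self-adjoint. Taking $\phi=K_h(\xi-\cdot)$ and $\phi=K_h'(\xi-\cdot)$, we find
$$\E\varepsilon(\xi)^2\lesssim\frac{\Delta S'(\xi)}{nh},\qquad\E\varepsilon'(\xi)^2\lesssim\frac{\Delta S'(\xi)}{nh^3}.$$
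For $t\ge1$ the interval $\{|S|\le t\}$ has length $\gtrsim1\ge h$. The one-dimensional Sobolev inequality gives
$$\E\sup_{|S|\le t}\varepsilon^2\lesssim\int_{|S|\le t}\E\{h^{-1}\varepsilon^2+h(\varepsilon')^2\}\dd\xi\lesssim\frac{\Delta t}{nh^2}.$$

Thus Lemma 2 applies to $w_x=w$, with $A^2\asymp1/n+\Delta/(nh)$ and $\epsilon(x)\asymp h^2+A\sqrt{1+|x|}$. Writing $t'=1+|x|+t$, we also have
$$P(\zeta_x<t)\lesssim h^2+(t'/n)^{1/2}+\{\Delta t'/(nh^2)\}^{2/3}.$$
By \eqref{zeta}, the same expression at $t=R(x)$ bounds $\E(1\wedge R/\zeta_x)$. By \eqref{tail} and Lemma 3, $\int(1+|x|+R)^{2/3}\dd F\lesssim m^{2/3}$. The error in the initial distribution is $\E\|\widetilde f-f\|_1=2\E\int(1-w)_+\dd F\lesssim h^2+A$. Altogether,
$$\E\|\widetilde f_{(m)}-f_{(m)}\|_1\lesssim\Big(\frac mn\Big)^{1/2}+h^2+\Big(\frac{\Delta m}{nh}\Big)^{1/2}+\Big(\frac{\Delta m}{nh^2}\Big)^{2/3}.$$
For the chosen $h$, each of the last three terms equals $(\Delta m/n)^{2/5}$. \qed

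\subsection*{D. Proofs of Theorems 4 and 2}
We use the following two-point bound. If two laws have Kullback--Leibler divergence $O(1)$, then the sum of the two risks is at least a constant times the distance between the targets. Summing over the coordinates of a cube gives Assouad's lemma (see Tsybakov \cite{T}, Chapter 2). An estimate of $L^1$ norm greater than $2$ is improved by replacing it with $0$, so losses may be taken to be bounded.

All diffusions below have $\sigma=1$ and $b=f'/(2f)$. If $f(x)\asymp J^{-1}e^{-|x|/J}$, the relaxation time is $O(J^2)$. This follows from the Poincar\'e inequality for the Laplace law and its stability under bounded changes of density (\cite{BGL}, Chapter 4).

\medskip\noindent{\it Proof of Theorem 4.} Fix a smooth nonzero $\chi\ge0$, supported in $(0,1)$, with $|\chi'|\le1/6$. For $0<a\le1$, $J\in\mathbb N$ and $\theta\in\{0,1\}^J$, put
$$\Psi_\theta(u):=e^{-u}+\frac aJ\sum_{j=1}^J\theta_j\chi(Ju-j+1),\qquad v_\theta(u):=\frac{e^u\Psi_\theta(u)^2}{|\Psi_\theta'(u)|}.$$
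Then $-\Psi_\theta'\asymp1$ and $v_\theta\asymp1$ on $[0,1]$, and $v_\theta=1$ elsewhere. Define
$$f_\theta(x)\propto v_\theta(x-x_m)/\cosh x,\qquad x_m:=\log(m/\pi).$$
These diffusions have relaxation times bounded by an absolute constant $\tau_0$. If $aJ^2\le1$, then $v_\theta'$ and $v_\theta''$ are bounded, so the diffusions belong to $\mathcal S(B_0)$ for an absolute $B_0$.

Let $m\to\infty$ with $a$, $J$, $N:=n/m$ and $k/m$ fixed. The normalizing factor of $f_\theta$ tends to $1/\pi$. Hence $S_\theta(x_m+u)/m\to1/\Psi_\theta(u)$, and the derivatives converge as well. Shift all maxima by $x_m$. By Proposition 1 and Scheff\'e's lemma, both target densities converge in expected $L^1$ distance to $(e^{-\Psi_\theta})'$.

Given the record up to time $(j-1)k$, the density of $Y_j$ is $f_{(k)}(\cdot\,|X_{(j-1)k})$. Apply Proposition 1 to each of the finitely many blocks. The shifted block maxima then converge jointly, in total variation, to $n/k$ independent variables with distribution function $\exp\{-(k/m)\Psi_\theta\}$.

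Each of these variables is the largest point of a Poisson process of intensity $(k/m)|\Psi'_\theta|$. Suppose that $\theta$ and $\theta'$ differ only in coordinate $j$. The divergence between the limiting laws is then at most
$$N\int\frac{(\Psi_\theta'-\Psi_{\theta'}')^2}{|\Psi_{\theta'}'|}\lesssim\frac{Na^2}J.$$
On $[(j-1)/J,j/J]$ the limiting target depends only on $\theta_j$. Its two versions are at $L^1$ distance $\gtrsim a/J$ there, because the distribution functions agree at the endpoints and differ by that order inside. Assouad's lemma gives a limiting risk $\gtrsim a$ whenever $Na^2\le J$.

For (ii), take $J=\lceil N^{1/5}\rceil$ and $a=J^{-2}$. For (i), take $J=\lceil N\rceil$ and $a=1$, and apply the construction to $(Lm,Ln,Lk)$ with $L\to\infty$. The process $X_{Lt}$ has relaxation time at most $\tau_0/L\le\tau$, and its problem with parameters $(m,n,k)$ is the one just treated. \qed

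\noindent{\it Proof of Theorem 2.} The upper bounds are Theorem 1. The lower bounds take three steps.

\emph{Step 1: the bound $(m/n)^{1/2}$.} Use the preceding family with $J=1$ and $a=N^{-1/2}$. The two drifts differ by $O(a)$ on a set of stationary probability $O(1/m)$, and they agree elsewhere. By Girsanov's theorem, the divergence between the laws of the whole records is $O(1+na^2/m)=O(1)$. The limiting targets are at distance $\gtrsim a$. Speeding up time as before gives the lower bound $(m/n)^{1/2}$ for both targets and every $\tau$.

This proves the theorem when $t_*/m$ is below any given absolute constant. Otherwise rescale time so that $m=1$, and put $J:=\lfloor\kappa_1\sqrt{t_*}\rfloor$. Here the absolute constant $\kappa_1\le1$ is so small that the diffusions below have relaxation time at most $t_*/2\le\tau$. We have $J^2\le n$, and we may assume that $J$ exceeds any given absolute constant. Let $V(x):=(1-|x|)_+$.

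\emph{Step 2: the stationary density.} Take
$$f_\theta(x)\propto\exp\{-|x|/J+2\theta\epsilon V(x/J)\},\qquad\theta\in\{0,1\},\quad\epsilon:=J/\sqrt n.$$
The drifts are $O(1/J)$ and differ by $O(\epsilon/J)$. The divergence between the records is therefore $O(1+n\epsilon^2/J^2)=O(1)$.

From a common starting point, the laws of the paths on $[0,1]$ differ by $O(\epsilon/J)$ in total variation. Moreover, $\E_x^0|V(M_1/J)-V(x/J)|\lesssim1/J$ and $\|f_1-f_0\|_1\lesssim\epsilon$. Hence
$$\E^1V(M_1/J)-\E^0V(M_1/J)=\int V(x/J)\{f_1(x)-f_0(x)\}\dd x+O(\epsilon/J).$$
The integral equals $2\epsilon\int_0^1{\rm Var}_{f_\theta}\{V(\cdot/J)\}\dd\theta\gtrsim\epsilon$. For large $J$, the two targets are thus at distance $\gtrsim\epsilon\asymp(t_*/n)^{1/2}$.

\emph{Step 3: the conditional density.} Take
$$f_\theta(x)\propto\exp\Big\{-\frac{|x|}J+2\epsilon\sum_{j=1}^J\theta_jV(x-2j)\Big\},\qquad\theta\in\{0,1\}^J,\quad\epsilon:=\sqrt{J/n}.$$
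The drifts are $O(J^{-1/2})$. On $[0,2J+1]$ we have $f_\theta\asymp1/J$, so this interval has mass $\gtrsim1$ and $S$-length $O(J^2)=O(n)$.

In natural scale, $g(z)$ is the minimum of $\int(v')^2+n^{-1}\int v^2\dd F$ over functions on $\R$ with $v(z)=1$. For $z$ in the interval above, such a function either stays above $1/2$ on the interval or falls by $1/2$ within it. So $g(z)\gtrsim1/n$. Since $\E_x\ell_n(z)\le e/g(z)$, the expected time spent in $[2j-1,2j+1]$ is $O(n/J)$ from any starting point $x$. Changing $\theta_j$ therefore changes the law of the record under $P_x$ by a divergence $O(\epsilon^2n/J)=O(1)$.

Next let $x\in Q_j:=[2j-1,2j-\frac12]$ and $A_j:=\{M_1\ge2j\}$. For $\theta_j\in[0,1]$, Girsanov's theorem gives
$$\frac{\partial}{\partial\theta_j}P_x^\theta(A_j)=\epsilon\,\E_x^\theta\Big[1_{A_j}\int_0^1V'(X_t-2j)\dd W_t\Big].$$
By the Cauchy--Schwarz inequality, this expectation is within $O(J^{-1/2})$ of its value for Brownian motion without drift. Put $\varphi(t,z):=2\Phi\{(z-2j)/\sqrt t\}$, where $\Phi$ is the standard normal distribution function. By It\^o's formula, that value is
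$$\E_x\int_0^{1\wedge T_{2j}}1_{\{W_t>2j-1\}}\,\partial_z\varphi(1-t,W_t)\dd t.$$
Since $\partial_z\varphi>0$, it is bounded below by a positive absolute constant on $Q_j$. So for large $J$, changing $\theta_j$ from $0$ to $1$ changes $P_x^\theta(A_j)$ by $\gtrsim\epsilon$.

Reverse the record, so that it starts from $X_n=x$ and has law $P^\theta_x$. For any estimator $p$, the risk averaged over $\theta$ is at least a constant times
$$\sum_{j=1}^J\frac1J\int_{Q_j}2^{-J}\sum_\theta\E_x^\theta\Big|\int_{2j}^\infty p-P_x^\theta(A_j)\Big|\dd x.$$
The two-point bound, applied for each $x$ and each value of the other coordinates, shows that this is $\gtrsim\epsilon\asymp t_*^{1/4}n^{-1/2}$. \qed

\end{document}
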